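# An Impossibility Result for Boosting with Leveled Symmetric Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** SFBoost, due to Nock and Lefaucheur, sorts examples into buckets by their vote count, and trains the weak learner on a distribution which levels the two classes in each bucket. We show that these distributions cannot support a general Boosting algorithm. For every $W$, there is a weak learner of small constant edge which keeps the error above $0.49$ after any number of calls on them. The booster may drop, negate and mix its hypotheses, count each vote up to $W$ times, and combine the hypotheses arbitrarily at the end. For a base class of $n$ hypotheses and randomized votes, the exponential error bound announced for SFBoost does hold at a Brouwer fixed point. This gives a booster which, after at most $n$ answers, is accurate or finds a distribution on which no hypothesis has the required edge. For small edges, $n$ is exactly optimal.

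## 1 Introduction and Motivations

A Boosting algorithm turns a weak learner, whose hypotheses beat the fair coin by an edge $\gamma$, into a learner of arbitrarily small error $\epsilon$ [Sch90]. The best ones make $O(\gamma^{-2}\ln(1/\epsilon))$ calls, whatever the class of weak hypotheses [Fre95, FS97]. They put weight on the examples which the current vote gets wrong.

A second approach partitions the examples and gives both classes the same weight inside each part. It underlies noise-tolerant Boosting with branching programs [MM02, KS05, LS05], where each part gets its own weak hypothesis. Nock and Lefaucheur [NL02] proposed a much leaner version, SFBoost. Its parts, the *buckets*, are the level sets of the vote count, and one new hypothesis serves all of them. The classifier is a symmetric function, whose best bucket labels are easy to compute even on noisy data. They announced that the error decreases at AdaBoost's rate.

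A short example shows that this fails for every edge below $1/4$ (Theorem 1). One would expect a repair to exist, since the booster could discard harmful hypotheses, change their proportions, or look ahead. We ask what *any* algorithm can achieve with SFBoost's distributions, and give two answers.

First, the announced rate is attained at a fixed point. Over any finite base class, some symmetric function of $T$ randomized votes has error at most $\frac12(1-4\gamma^2)^{T/2}$, where $\gamma$ is the best edge on its own leveled distribution (Theorem 2).

Second, this does not extend to infinite classes, even approximately. We build hypotheses $g_0,g_1,\dots$ which together say almost nothing about the label. Yet whatever symmetric function is formed from the first $t$ of them, with each vote counted boundedly often, one of the first $t+1$ has a constant edge on its leveled distribution (Theorem 3). The weak learner can therefore answer forever without helping. Truncating the class shows that the fixed-point booster is optimal.

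The edge in Theorem 3 is a small constant which we do not compute. It depends on how often a vote may be counted, as it must. The hard distribution has infinite support, and the booster is allowed to know it.

To our knowledge, the lower bounds on calls previously available for such boosters are polynomial. The general one is $\Omega(\gamma^{-2}\ln(1/\epsilon))$ [Fre95], and [AGHM23] gives others for simple base classes and restricted combination rules. The closest results concern predictors which are a *monotone* function of one linear score. Gopalan et al. [GHK+23, Section 7.4] give a four-point example on which no such predictor is both calibrated and multiaccurate, the latter meaning that its residual is uncorrelated with every hypothesis. Bateni et al. [BHH+26], answering a question of [HTY25], show that one such predictor is nevertheless enough for omniprediction. Bucket labels need not be monotone, and Theorem 2 shows that no finite class can defeat them.

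Our obstruction is infinite-dimensional. It is a map of Hilbert space with no approximate fixed point, a variant of the one of Lin and Sternfeld [LS85], and related to the paths of [HPV89]. The main work is to realize such a map as the vector of edges of a learning problem.

Section 2 defines the model, Section 3 gives the results, and Section 4 proves Theorem 3.

## 2 From SFBoost to Leveling Boosters

Examples $(x,y)$, with $y\in\{-1,+1\}$, follow a distribution $\mu$. A *hypothesis* is a function $g$ with values in $[-1,1]$. A *vote* of $g$ is a $\pm1$ variable of mean $g(x)$, drawn with its own independent coins. The *edge* of $g$ on a distribution $D$ is $\frac12\mathbf E_D[y\,g(x)]$.

An *ensemble* over a class $\mathcal H$ is a finite list of votes $\xi_1,\dots,\xi_T$ of hypotheses in the convex hull of $\pm\mathcal H$, with positive integer *multiplicities* $w_1,\dots,w_T$. Its score is $S=\sum_t w_t\xi_t$, and its buckets are the events $S=s$. Let
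$$p_s^\pm=\Pr[S=s,\ y=\pm1],\qquad v(s)=\frac12\ln\frac{p_s^+}{p_s^-},\qquad Z=2\sum_s\sqrt{p_s^+p_s^-}.$$
The sign of $v(S)$ has error at most $Z/2$. If $Z>0$, the *leveled distribution* $D$ reweights the joint law of the example and the votes by $e^{-yv(S)}/Z$. Buckets containing one class only get weight zero. Thus $\mathbf E_D[y\mid S]=0$.

SFBoost's updates telescope to this distribution, for the ensemble which lists each hypothesis received so far once. The edge assumption of [NL02] is phrased on an auxiliary distribution. We use the standard guarantee, on the distribution which the weak learner is given.

With $m=\mathbf E[y\mid S]$, the leveled weight is proportional to
$$(1-ym)\,\psi(m),\qquad \psi(m)=(1-m^2)^{-1/2}.\tag{1}$$
Other losses give other functions $\psi$. The logistic and square losses give $\psi=1$.

A *leveling booster* calls the weak learner only on leveled distributions of ensembles over the hypotheses already received. Its final classifier is any function of the values and votes of these hypotheses. Its running time and the size of its ensembles are unrestricted.

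A weak learner for a base class $\mathcal H$ answers with a member of $\pm\mathcal H$ of edge at least $\gamma$, and declines if there is none. The booster *finishes* when it has error at most $\epsilon$ or when a call is declined. In this sense AdaBoost finishes after $O(\gamma^{-2}\ln(1/\epsilon))$ answers, on any data.

> **Algorithm 1: the fixed-point booster** $(\gamma,\epsilon)$
>
> Choose $T$ with $(1-4\gamma^2)^{T/2}\le2\epsilon$. Start with $\mathcal H'=\emptyset$ and the empty ensemble.
>
> **while** the ensemble has error above $\epsilon$ **do**
> 1. Call the weak learner on the leveled distribution, and stop if it declines.
> 2. Add the answer to $\mathcal H'$.
> 3. Replace the ensemble by the one which Theorem 2 gives for $\mathcal H'$ and $T$.

## 3 Analysis of Leveling Boosters

**SFBoost Fails Below Edge 1/4.** Leveling hides from the edge any drift which depends on the bucket alone. Such a drift can keep the classes together.

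**Theorem 1.** *For $0<\gamma<1/4$, there are a distribution and $\pm1$-valued hypotheses $h_1,h_2,\dots$ with the following properties. Each $h_{t+1}$ has edge $\gamma$ on the leveled distribution of $S_t=h_1+\dots+h_t$. For every $T$, every function of $S_T$ has error at least $(1-16\gamma^2)/6$.*

*Proof.* Let $y$ be uniform, and let the $h_t$ be attributes drawn with
$$\mathbf E[h_{t+1}\mid y,h_1,\dots,h_t]=2\gamma y-\tfrac12\operatorname{sign}(S_t),\qquad\operatorname{sign}(0)=0.$$
Every nonempty bucket contains both classes, and the edge is $\gamma$ in each of them. Given $y$, the score is a reversible walk whose mean return time to $0$ is
$$1+\frac{1/2+\gamma}{1/2-2\gamma}+\frac{1/2-\gamma}{1/2+2\gamma}=\frac3{1-16\gamma^2}.$$
Hence $\Pr[S_{2t}=0\mid y]$ decreases to $q=\frac23(1-16\gamma^2)$. At even times, bucket $0$ contributes error at least $q/2$. At odd times, buckets $\pm1$ contribute at least $q(1/2-\gamma)\ge q/4$. □

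**The Announced Rate Holds at a Fixed Point.**

**Theorem 2.** *For every $\mu$, every finite nonempty $\mathcal H$ and every $T\ge1$, there is an ensemble of $T$ votes of multiplicity one such that $Z=0$ or*
$$Z\le(1-4\gamma_*^2)^{T/2},$$
*where $\gamma_*$ is the largest edge in $\pm\mathcal H$ on its leveled distribution.*

*Proof.* For a probability vector $\pi$ on $\pm\mathcal H$, take $T$ independent votes of $g=\sum_h\pi_hh$. Put
$$\Phi_h(\pi)=\mathbf E\big[e^{-yv(S)}\,y\,h(x)\big].$$
Bucket $s$ contributes at most $2\sqrt{p_s^+p_s^-}$ in absolute value, so $\Phi$ is continuous even where a bucket loses a class. By Brouwer's theorem, some $\pi$ equals the projection of $\pi+\Phi(\pi)$ on the simplex. This $\pi$ is supported on maximizers of $\Phi_h(\pi)$. So if $Z>0$, then $g$ has edge $\gamma_*$.

Since $\mathbf E_D[y\,v(S)]=0$, the relative entropy of $D$ from the original joint law is exactly $\ln(1/Z)$. Since $\mathbf E_D[yS]=0$ and the votes are exchangeable, $\Pr_D[\xi_t=y]=1/2$ for each $t$.

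Under the original law, the votes are independent given $(x,y)$, and each is correct with probability $(1+yg(x))/2$. The $D$-average of this probability is $1/2+\gamma_*$. The chain rule and the joint convexity of relative entropy give
$$\ln\frac1Z\ \ge\ T\,\mathrm{kl}\Big(\frac12\,\Big\|\,\frac12+\gamma_*\Big)=-\frac T2\ln(1-4\gamma_*^2).\qquad\square$$

The bound is best possible. Take $x=y$ uniform and $\mathcal H=\{2\gamma x\}$. Any $T$ votes can be simulated from $T$ votes of this hypothesis, so $Z\ge(1-4\gamma^2)^{T/2}$ by data processing.

**No Leveling Booster Works for Small Edges.** This is the main result.

**Theorem 3.** *For every $W\ge1$ and $0<\epsilon<1/2$, there are $\gamma>0$, a distribution and hypotheses $g_0,g_1,\dots$ such that:*

*(a) every function of the values and votes of the $g_i$ has error above $\epsilon$;*

*(b) for every $t\ge0$ and every ensemble over $\{g_i:i<t\}$ with multiplicities at most $W$, one of $\pm g_0,\dots,\pm g_t$ has edge at least $\gamma$ on the leveled distribution.*

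*Part (b) also holds for the real-valued scores $S=\sum_{i<t}w_ig_i(x)$ with arbitrary real weights, leveled by (1). The theorem remains true for any fixed positive $\psi$ which is continuous at $0$, with $\gamma$ depending on $\psi$.*

**Corollary 4.** *Fix $W,\epsilon,\gamma$ as above, and consider leveling boosters with multiplicities at most $W$.*

*(i) There is a weak learner, with edge $\gamma$ on every distribution, against which none of them ever reaches error $\epsilon$.*

*(ii) Over base classes of $n$ hypotheses, the optimal worst-case number of answers received before finishing is exactly $n$.*

*Proof.* For (i), add the label to the example as an attribute which no $g_i$ reads. The weak learner returns the $\pm g_i$ of least index with edge at least $\gamma$, and returns the label if there is none. By (b) the second case never occurs, so (a) applies.

For (ii), use $\{g_0,\dots,g_{n-1}\}$ and the same least-index rule. By induction, the first $t\le n$ calls are all answered, within $\pm\{g_i:i<t\}$. Conversely, whenever Algorithm 1 makes a call, $Z>2\epsilon$. Theorem 2 then shows that all edges in $\pm\mathcal H'$ are below $\gamma$, so each answer is a new hypothesis. □

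Part (i) covers the deterministic Boolean hypotheses of [NL02]. Append the coins to the example, and let each answer be one fresh vote of the chosen $\pm g_i$. This only restricts the booster's choice of ensembles.

**The Edge Must Depend on $W$.** If the $t$-th vote has multiplicity $2^t$, each new bucket partition refines the previous one. Now $Z$ is the least exponential loss of a function of the buckets. Comparing with one AdaBoost step, each answer multiplies $Z$ by at most $\sqrt{1-4\gamma^2}$. So multiplicities $\exp(O(\gamma^{-2}\ln(1/\epsilon)))$ do allow Boosting. We do not know whether polynomial multiplicities suffice.

## 4 Proof of Theorem 3

For random variables $g,h$ and an observation $O$, write
$$C_O(g,h)=\mathbf E[\operatorname{Cov}(g,h\mid O)].$$
When the label is nearly balanced, edges are nearly proportional to such covariances. We shall arrange that, for the score $x_0+\sum_{i\ge1}u_ix_i$, these covariances form approximately the vector $F(u)-u$, where $F$ has no approximate fixed point.

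Below, $u=(u_1,u_2,\dots)$ is a finitely supported real sequence, $|u|$ is its Euclidean norm, and $e_1,e_2,\dots$ is the standard basis. We write $\mathbf i=\sqrt{-1}$ and $a_+=\max(a,0)$.

**Characteristic Functions Approximate Local Sums.** Call a random sequence $Y$ *tame* if, for some $B$, all $|Y_i|\le B$ and $\|u\cdot Y\|_4\le B|u|$ for all $u$. Let $\mathcal A$ be the set of real-valued finite sums
$$u\mapsto\sum_l c_l\,\mathbf E\,e^{-\mathbf i u\cdot Y^{(l)}},\qquad c_l\in\mathbb C,\quad Y^{(l)}\text{ tame}.$$
Independent sums of tame sequences are tame, so $\mathcal A$ is an algebra containing the constants. Its members are bounded and have bounded gradients. The real part of any complex sum of this form is in $\mathcal A$.

A function is *approximable* if, on every ball, it is a uniform limit of members of $\mathcal A$. It is *smoothly approximable* if the gradients can be made to converge uniformly as well. Each coordinate is smoothly approximable, by $\sin(\varepsilon u_i)/\varepsilon$. By Weierstrass' theorem, a continuous function of finitely many approximable functions is approximable.

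**Lemma 5.** *Let $I$ be any set of indices, and put $u_0=0$. The sum $\sum_{i\in I}q(u_{i-1},u_i,u_{i+1})$ is smoothly approximable if $q$ is $C^2$ with $q(0)=0$ and $\nabla q(0)=0$. It is approximable if $q$ is continuous and vanishes near $0$.*

*Proof.* Splitting $I$ modulo 3, we may assume that the windows $v_i=(u_{i-1},u_i,u_{i+1})$ are disjoint. Work on a fixed ball, so that $\sum_i|v_i|^2$ is bounded.

First take $q_\omega(v)=e^{-\mathbf i\omega\cdot v}-1+\mathbf i\omega\cdot v$. Let $Y$ equal $(b_i-\varepsilon)\omega$ on window $i$ and zero elsewhere, where the $b_i$ are independent Bernoulli variables of mean $\varepsilon$. This sequence is tame, and
$$\mathbf Ee^{-\mathbf iu\cdot Y}=\prod_i\big(1+\varepsilon q_\omega(v_i)+O(\varepsilon^2|v_i|^2)\big),$$
where the $i$-th remainder has gradient $O(\varepsilon^2|v_i|)$. So $(\mathbf Ee^{-\mathbf iu\cdot Y}-1)/\varepsilon$ tends uniformly to $\sum_iq_\omega(v_i)$, together with its gradient.

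For a general $C^2$ function $q$, approximate it in $C^2$ by a trigonometric polynomial, and subtract the affine part of that polynomial at $0$. The result is a combination of functions $q_\omega$. Its error is at most $\varepsilon|v|^2$, with gradient at most $\varepsilon|v|$. Over all windows, both errors total $O(\varepsilon)$.

For the last claim, mollify $q$. On a ball, only boundedly many terms are nonzero. □

**A Map with No Approximate Fixed Point.**

**Lemma 6.** *There are $\delta_0>0$, approximable functions $a_1,\dots,a_7\ge0$ vanishing for $|u|\ge12$, and smoothly approximable functions $K_1,\dots,K_7$ such that:*

*(i) $F=\sum_ja_j\nabla K_j$ satisfies $|F(u)-u|\ge\delta_0$ for all $u$;*

*(ii) if $t\ge1$, $u_i=0$ for all $i\ge t$, and $a_j(u)>0$, then $\nabla K_j(u)\in\{e_1,\dots,e_t\}$.*

*Proof.* We define a map on a fan of quadrants, as in [LS85], then extend it, and then put it in the required form.

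*The fan.* Let $Q_i$ be the cone spanned by $e_i$ and $e_{i+1}$, and let $Q=\bigcup_{i\ge1}Q_i$. Let $P:[1,\infty)\to Q$ be the piecewise linear path with $P(i)=e_i$. Each nonzero $z\in Q$ is $rP(s)$ for a unique radius $r=\sum_iz_i$ and angle $s$. Define, interpolating linearly in the gaps:

- $R(r)=0$ for $r\le1$ and for $r\ge5$, and $R(r)=5$ on $[2,4]$;
- $b(r)=-1/4$ for $r\le3$, and $b(r)=1/4$ for $r\ge4$.

Let $c(z)=5\,(1-10\operatorname{dist}(z,[0,2e_1]))_+$, and put
$$f(z)=c(z)\,e_1+R(r)\,P\big(\max\{1,\,s+b(r)\}\big).\tag{2}$$
If both terms are nonzero, then $r\le3$ and $s\le1.1$, so both are multiples of $e_1$. Hence $f$ maps $Q$ into $Q$, and $|f|\le10$.

The map $f$ has no fixed point:

- For $2\le r\le4$, the image has radius at least 5.
- For $r>4$, the image is zero or has angle $s+1/4$.
- For $r<2$, the image has angle $s-1/4$ or is a multiple of $e_1$. A fixed point would then lie in $[0,2e_1]$, where $c=5$.

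On each $Q_i$, the function $|f(z)-z|$ is continuous, positive, and equal to $|z|$ for $r\ge5$. For all $i\ge3$ it is the same function of $(z_i,z_{i+1})$. So there is $\theta\in(0,1)$ with $|f(z)-z|>3\theta$ on all of $Q$.

*The extension.* Let $\chi:\mathbb R\to[0,1]$ be continuous, zero up to $\theta/2$ and one from $\theta$ on. Put
$$G(u)=\Big(1-\sum_{|i-j|\ge2}\chi(u_i)\chi(u_j)\Big)_+\min\{1,(12-|u|)_+\}.$$
The double sum equals $(\sum\chi(u_i))^2-\sum\chi(u_i)^2-2\sum\chi(u_i)\chi(u_{i+1})$, so $G$ is approximable by Lemma 5. Let $z_i=(u_i-\theta)_+$. If $G(u)>0$, then $z\in Q$, and we set $F(u)=G(u)f(z)$. Otherwise $F(u)=0$.

Suppose $|F(u)-u|<\theta/2$. Since $F(u)\in Q$ and $|F(u)|\le10$, we get $G(u)=1$, so $F(u)=f(z)$. The vectors $z$ and $F(u)$ differ in at most two coordinates, by at most $3\theta/2$ in each. This contradicts the choice of $\theta$, and proves the inequality in (i) with $\delta_0=\theta/2$.

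*The form of $F$.* The first term of (2) is obtained with $a(u)=G(u)c(z)$ and $K(u)=u_1$.

Split the second term among the indices $i$, in the proportions $\min\{1,(3z_i/r-1)_+\}$. These sum to one on $Q\setminus\{0\}$. The share of $i$ vanishes unless $z_i>1/3$ and $|s-i|<2/3$. It therefore has the form
$$\sum_{d\in\{-1,0,1\}}w_{i,d}\,e_{i+d},\qquad w_{i,d}\ge0,\quad w_{1,-1}=0.$$
When $z_i>0$, we have $r=z_{i-1}+z_i+z_{i+1}$ and $s-i=(z_{i+1}-z_{i-1})/r$. These formulas express $w_{i,d}$ as a continuous function of the window at $i$. The function vanishes near $0$ and is the same for all $i\ge2$.

Let $\lambda$ be smooth, zero up to $\theta$ and one from $\theta+1/4$ on. For each parity $p$ and each $d$, put
$$a_{p,d}(u)=G(u)\sum_{i\equiv p}w_{i,d},\qquad K_{p,d}(u)=\sum_{i\equiv p}\lambda(u_i)\,u_{i+d}.$$
Lemma 5 gives the required approximability. If $a_{p,d}(u)>0$, exactly one index $i$ of parity $p$ has $u_i>\theta$, and it has $u_i>\theta+1/3$. Thus $\nabla K_{p,d}(u)=e_{i+d}$. These six pairs and the first one give the form of $F$, as well as (ii). □

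**Conditional Covariances Are Stable.** Fix random variables $g,h$. Say that $O$ *simulates* $O'$ within $\delta$ if some randomized function $\tilde O$ of $O$ makes the laws of $(g,h,\tilde O)$ and $(g,h,O')$ differ by at most $\delta$ in total variation.

**Lemma 7.** *If $O$ and $O'$ simulate each other within $\delta$, then*
$$|C_O(g,h)-C_{O'}(g,h)|=O(\delta^{1/4})\,\|g\|_4\|h\|_4.$$

*Proof.* By scaling and polarization, assume $g=h$ and $\|g\|_4\le1$. Then $\sqrt{C_O(g,g)}$ is the least $L^2$ error in predicting $g$ from $O$. Take the best predictor from $O'$, clip it at $\pm\delta^{-1/4}$, and apply it to $\tilde O$. Clipping adds at most $\delta^{1/4}$ to the error. Under an optimal coupling, the event $\tilde O\ne O'$ adds at most $2\delta^{1/4}$. Exchange $O$ and $O'$ to conclude. □

**The Map Arises from a Learning Problem.** Let $\zeta$ be an independent standard Gaussian variable.

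**Proposition 8.** *There are $c_0>0$, a random sequence $x=(x_0,x_1,\dots)$ with entries in $[-1,1]$, and a function $\beta(x)\in[-1,1]$ with the following property. For every $t\ge0$ and every observation*
$$O=\sum_{i<t}w_ix_i+\sigma\zeta,\qquad w_i,\sigma\in\mathbb R,\tag{3}$$
*some $i\le t$ has $|C_O(\beta,x_i)|\ge c_0$.*

*Proof.* It is enough to make the $x_i$ and $\beta$ uniformly bounded, and then rescale. We choose $\varepsilon$ small, $\eta$ small, $\tau_1$ large and $\Lambda\in2\pi\mathbb N$ large, in this order. Constants in $O(\cdot)$ are absolute, and those in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$.

*Step 1: global approximations.* Pick $\tilde K_j\in\mathcal A$ with $|\nabla\tilde K_j-\nabla K_j|\le\varepsilon$ for $|u|\le12$. Adding a constant, assume $\tilde K_j\ge0$.

Each $a_j$ is a uniform limit of members of $\mathcal A$ on the whole space. To see this, let $J\in\mathcal A$ be the characteristic function of independent uniform variables on a short symmetric interval. Then $J\ge1/2$ for $|u|\le12$. Also $|J(u)|\le(1+c|u|^2)^{-1/2}$ for some $c>0$, so $|J|\le1/4$ outside some ball. Approximate $a_j$ on that ball. Multiply the result by a polynomial in $J$ which has values in $[0,1]$, is near 1 for $J\ge1/2$, and is near 0 for $J\le1/4$.

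As $\nabla\tilde K_j$ is bounded, we can therefore pick $\tilde a_j\in\mathcal A$ with $\tilde a_j\ge0$ and
$$|\tilde a_j\nabla\tilde K_j-a_j\nabla K_j|=O(\varepsilon)\quad\text{everywhere}.\tag{4}$$

*Step 2: the distribution.* Write $X=(x_1,x_2,\dots)$. Let $\nu_0$ be the law of independent uniform variables on $[-\sqrt3,\sqrt3]$. Form $\nu$ by mixing into $\nu_0$, with equal small weights, the laws of $\pm Y/j$ for every sequence $Y$ occurring in $\tilde a_j$ or $\tilde K_j$.

Then $\nu$ is tame and centered. For small enough weights, $\nu\ge\nu_0/2$, and its covariance operator is within $\varepsilon$ of the identity. Every law mixed in has a bounded density with respect to $\nu$. So there are bounded complex functions $A_j,B_j$ with
$$\mathbf E_\nu[A_j(X)e^{-\mathbf iju\cdot X}]=\tilde a_j(u),\qquad \mathbf E_\nu[B_j(X)e^{-\mathbf iju\cdot X}]=\tilde K_j(u).\tag{5}$$

Under the *reference law*, with expectation $\mathbf E_0$, the variable $x_0$ is uniform on $[0,\Lambda)$ and $X\sim\nu$ is independent of it. Put
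$$\varphi=\sum_{j=1}^7\operatorname{Re}\big(A_j(X)e^{\mathbf ijx_0}\big),\qquad k=-\sum_{j=1}^72j\operatorname{Im}\big(B_j(X)e^{\mathbf ijx_0}\big).$$
Both average to zero over $x_0$. Take $\eta\|k\|_\infty\le1/2$. The actual law of $x$ has density $1+\eta k$ with respect to the reference law, and
$$\beta=x_0+\frac{\varphi}{\eta(1+\eta k)}.$$
Write $\Gamma(h)=C_O(\beta,h)$. If $w_0\ne0$, rescale the observation to
$$O=x_0+N,\qquad N=u\cdot X+\sigma\zeta,\qquad\text{and let }\ \tau=|u|^2+\sigma^2.$$

*Step 3: the case $w_0=0$ or $\tau\ge\tau_1$.* Let $V=C_O(x_0,x_0)$. By Cauchy–Schwarz,
$$\Gamma(x_0)\ge V-2\eta^{-1}\|\varphi\|_\infty\sqrt V.$$
So it suffices to make $V$ large. The actual law is at least one quarter of the product law in which $x_0$ is uniform and $X\sim\nu_0$. Under that product law, $N$ has a symmetric log-concave density $p$ of variance $\tau$, so $\max p\le\tau^{-1/2}$. Any estimate of $x_0$ from $O$ is then within distance $L$ with probability at most
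$$\frac{2L}\Lambda\int\sup_{0\le a\le\Lambda}p(o-a)\,do\ \le\ 2L\big(\Lambda^{-1}+\tau^{-1/2}\big).$$
If $w_0=0$, the bound is $2L/\Lambda$. Thus $V\ge L^2/8$ once $\Lambda$ and $\sqrt{\tau_1}$ exceed $8L$. Taking $L$ large in terms of $\eta$ and $\varphi$ gives $\Gamma(x_0)\ge1$.

*Step 4: the covariances for $\tau\le\tau_1$.* Let $h$ be $N$ or one of the $x_i$ with $i\ge1$. Since $x_0=O-N$,
$$\Gamma(x_0)=-\Gamma(N),\qquad \Gamma(h)=-C_O(N,h)+\frac1\eta\,C_O\Big(\frac\varphi{1+\eta k},h\Big).$$
The observations $O$ and $O\bmod\Lambda$ differ with probability $O(\sqrt{\tau_1}/\Lambda)$. The variables in the last two covariances have fourth moments bounded independently of $\Lambda$. By Lemma 7, for large $\Lambda$ we may compute these covariances with $O\bmod\Lambda$, changing $\Gamma(h)$ by at most $\varepsilon$.

Under the reference law, $O\bmod\Lambda$ is uniform and independent of $(X,\zeta)$. Let $\Pi$ denote reference conditional expectation given it. Since $\Pi h=0$, the actual conditional expectation of $h$ is $\eta\,\Pi(kh)/(1+\eta\,\Pi k)$. Using also $\mathbf E_0[\varphi h]=0$, we get
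$$\Gamma(h)=-\mathbf E_0[Nh]-\mathbf E_0[\Pi\varphi\cdot\Pi(kh)]+O_\varepsilon(\eta)(1+\sqrt\tau)\|h\|_2+O(\varepsilon).$$
Substituting $x_0=O-N$, and using (5) and its derivative in $u$, gives
$$\begin{aligned}
\Pi\varphi&=\sum_je^{-j^2\sigma^2/2}\,\tilde a_j(u)\cos(jO),\\
\Pi(kX)&=-2\sum_je^{-j^2\sigma^2/2}\,\nabla\tilde K_j(u)\cos(jO),\\
\Pi(k\zeta)&=2\sigma\sum_jj^2e^{-j^2\sigma^2/2}\,\tilde K_j(u)\cos(jO).
\end{aligned}$$
The cosines are orthogonal, with mean square $1/2$. Put
$$F^\sigma=\sum_je^{-j^2\sigma^2}a_j(u)\nabla K_j(u),\qquad\Delta=F^\sigma-u.$$
For $\eta$ small in terms of $\varepsilon$, estimate (4) and $\tilde a_j\tilde K_j\ge0$ give
$$\Gamma(x_i)=\Delta_i+O(\varepsilon)(1+\sqrt\tau)\qquad(i\ge1),\tag{6}$$
$$\Gamma(N)\le u\cdot\Delta-\sigma^2+O(\varepsilon)(1+\tau).\tag{7}$$

*Step 5: conclusion.* Suppose $|\Gamma(x_i)|\le\varepsilon$ for all $0\le i\le t$. By Step 3 we are in the case of Step 4, and $\Gamma(N)\ge-\varepsilon$.

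By Lemma 6(ii), $F^\sigma$ is supported on $\{1,\dots,t\}$ and has $\ell_1$ norm $O(1)$. So $u\cdot\Delta-\sigma^2\le O(\sqrt\tau)-\tau$, and (7) forces $\tau=O(1)$. Then (6) gives $F^\sigma\cdot\Delta=O(\varepsilon)$. Since $u\cdot\Delta=F^\sigma\cdot\Delta-|\Delta|^2$, inequality (7) becomes
$$|\Delta|^2+\sigma^2=O(\varepsilon).$$
Therefore $|F(u)-u|\le|\Delta|+O(\sigma^2)=O(\sqrt\varepsilon)$. For small $\varepsilon$ this contradicts Lemma 6(i). □

**Vote Counts Behave like Gaussian Observations.**

**Lemma 9.** *For every $W$ and $\delta>0$ there is $\kappa>0$ with the following property. For every ensemble over $\{\kappa x_i:i<t\}$ with multiplicities at most $W$, its score and some observation (3) simulate each other within $\delta$, jointly with $x$.*

*Proof.* Condition on $x$. The simulations below will not depend on it. The votes are independent, with means at most $\kappa\le1/2$ in absolute value.

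Group the votes by multiplicity. Fix a large $L_0$, and consider the $W+1$ values $L=L_0,L_0^4,L_0^{16},\dots$. For one of them, no group has size in $(L,L^4]$. Replace the votes of all groups of size at most $L$ by fair coins, at a cost of $WL\kappa$ in total variation. If there is no other group, take a constant observation.

Otherwise let $M$ be the weighted sum of the large groups, and $q$ the greatest common divisor of their multiplicities. Then $M$ lies in a fixed coset of $2q\mathbb Z$. The weighted sum of a large group of multiplicity $w$ is unimodal on its lattice, with largest atom $O(L^{-2})$. So shifting it by $2w$ changes its law by $O(L^{-2})$. By Bézout's identity, shifting $M$ by $2q$ changes its law by $O_W(L^{-2})$.

Now $M$ simulates the score, by adding the fair coins. Conversely, rounding the score down to the coset gives $M$ plus an independent shift of size $O_W(L)$. This simulates $M$ within $O_W(1/L)$.

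Let $M'$ be $M$ plus an independent uniform variable on $[-q,q)$, so that $M$ and $M'$ simulate each other exactly. Let $M''$ be Gaussian with the mean and variance of $M$. The $L^1$ central limit theorem [CGS11] states that a sum of independent centered variables is within Wasserstein distance $O(\text{sum of third absolute moments}/\text{variance})$ of the matching Gaussian. So $M'$ and $M''$ can be coupled with $\mathbf E|M'-M''|=O(W)$.

Adding an independent uniform variable on $[0,L]$ therefore brings their laws within total variation $O(W/L)$. It changes each law by only $O_W(1/L)$. Hence $M'$ and $M''$ are themselves within $O_W(1/L)$.

Finally, the mean of $M''$ is a fixed linear form in $x_0,\dots,x_{t-1}$. Its variance is $\sigma^2(1-O(\kappa^2))$, with $\sigma$ independent of $x$. Replacing this variance by $\sigma^2$ costs $O(\kappa^2)$. Choose $L_0$ large, and then $\kappa$ small. □

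*Proof of Theorem 3.* Take $x$ and $\beta$ from Proposition 8, and put $g_i=\kappa x_i$. By Lemmas 7 and 9, we can fix $\kappa$ so that every ensemble in (b) has
$$|C_S(\beta,x_i)|\ge c_0/2\quad\text{for some }i\le t.$$
For real-valued scores, this is Proposition 8 with $\sigma=0$.

Draw the label with $\mathbf E[y\mid x]=\alpha\beta(x)$, where $0<\alpha<1-2\epsilon$. Any function of $x$ and of the coins has error at least $(1-\alpha)/2>\epsilon$. This proves (a).

Normalize $\psi(0)=1$. We have $m=\alpha\,\mathbf E[\beta\mid S]$, so $|m|\le\alpha$. By (1), the edge of $g_i$ is
$$\frac{\mathbf E[(y-m)\,\psi(m)\,g_i]}{2\,\mathbf E[(1-m^2)\,\psi(m)]}=\frac{\alpha\kappa}2\big(C_S(\beta,x_i)+o(1)\big)\qquad(\alpha\to0),$$
uniformly in $S$ and $i$. For small $\alpha$, this proves (b) with $\gamma=\alpha\kappa c_0/8$. □
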